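# Order-Optimal Finite-Memory Compression Matrices for Signal Power Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how closely a linear, non-adaptive sampler with $m$ registers can approach the best Cramér-Rao bound for the power of a stationary Gaussian signal in Gaussian noise. We assume long records, a fixed compression rate, continuously differentiable spectra with a positive noise spectrum, and $r$ optimal frequency bands whose edges are simple level crossings. The least loss of Fisher information per sample is then $\sqrt m\,e^{-2\pi\sqrt{m/r}}$, up to factors independent of $m$. The lower bound covers all time-varying linear samplers, and a bank of mixers and accumulators attains it. Selecting bins of a blockwise Fourier transform loses at least a constant times $1/m$. The results hold for known noise power, where one design serves every signal-to-noise ratio (SNR), and for unknown noise power, where the design is tuned to the SNR.**

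***Index Terms*—Compressive covariance sensing, sampler design, Cramér-Rao bound, state dimension, rational approximation.**

## I. Introduction

This paper studies how much memory a sub-Nyquist sampler needs in order to preserve information about the power of a stationary Gaussian signal. The spectral shapes of the signal and the noise are given, and the noise power may or may not be known.

The question arises in analog-to-information converters, which see each input value once and hold their partial results in analog registers. Romero and López-Valcarce [1] designed compression matrices for the Cramér-Rao bound (CRB) at low and high SNR, with no constraint on memory. Their matrices keep the discrete Fourier transform (DFT) bins with extreme SNR, and they suggest implementing them with analog FFT processors. With $m$ registers, such a design must work on blocks of length $O(m)$. We ask how far any linear device with the same memory and output rate can improve on it.

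Consider long records and continuously differentiable spectra, and suppose that the ideal sampler keeps $r$ bands with simple edges (Definition 1). We prove that blockwise bin selection loses at least $c/m$ in Fisher information per sample, whereas the least possible loss has the exact order

$$\varepsilon_m=\sqrt m\,\exp\left(-2\pi\sqrt{m/r}\right).\tag{1}$$

The memory needed for a loss $\varepsilon$ thus drops from at least $c/\varepsilon$ to $(1+o(1))\,r\ln^2(1/\varepsilon)/(4\pi^2)$, and no linear non-adaptive sampler does better.

Selecting the best bands is also optimal for sampled channel capacity [2] and for analog-to-digital compression [3], where ideal filters are allowed. Finite-length compaction filters, which are followed by uniform decimation, are designed in [4]. The closest lower bound we know of comes from physics. Franco-Rubio and Cirac [5] proved that a Gaussian matrix product state needs more than logarithmically many modes, in the system size, to approximate the ground state of a hopping chain. That state corresponds to an ideal low-pass projector. They predicted a squared-logarithmic law from conformal field theory and numerics. We know of no earlier matching bounds over all time-varying systems of a given state dimension.

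Root-exponential rates are classical in scalar rational approximation and quadrature [6], [7]. From that theory we borrow Newman's logarithmic integral [6], the antipodal argument of Fisher and Micchelli [8], and Ganelius' points [9]. The link between memory and the rank of off-diagonal blocks is also standard [10]. The new steps are a nuclear-norm bound averaged over time, which needs no periodicity, and a design that attains it for bands of arbitrary widths.

Sec. II states the model and relates information to spectral leakage. Secs. III and IV treat known and unknown noise power. Sec. V works out the example of [1], and Sec. VI concludes.

## II. Problem Formulation

Let $\boldsymbol x=\alpha\boldsymbol s+\sigma\boldsymbol w\in\mathbb C^L$, where $\boldsymbol s$ and $\boldsymbol w$ are independent, zero-mean and circularly complex Gaussian. Their Toeplitz covariances $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ come from continuously differentiable spectra $S_s\ge0$ and $S_w>0$ on the circle. Fix $\alpha^2\ge0$ and $\sigma^2>0$, and put $S_x=\alpha^2S_s+\sigma^2S_w$.

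A sampler returns $\boldsymbol y=\boldsymbol\Phi\boldsymbol x\in\mathbb C^K$. After redundant rows are discarded, the Fisher information matrix for $(\alpha^2,\sigma^2)$ has entries [1]

$$F_{kl}=\operatorname{Tr}\left(\bar{\boldsymbol\Sigma}^{-1}\bar{\boldsymbol\Sigma}_k\bar{\boldsymbol\Sigma}^{-1}\bar{\boldsymbol\Sigma}_l\right),\tag{2}$$

where $\bar{\boldsymbol\Sigma}_k=\boldsymbol\Phi\boldsymbol\Sigma_k\boldsymbol\Phi^H$ and $\bar{\boldsymbol\Sigma}=\alpha^2\bar{\boldsymbol\Sigma}_1+\sigma^2\bar{\boldsymbol\Sigma}_2$. It depends only on the column space $\mathcal V$ of $\boldsymbol\Phi^H$, whose orthogonal projector we call $\boldsymbol P$. Let

$$J_\nu=F_{11}-2\nu F_{12}+\nu^2F_{22}.$$

The reciprocal of the CRB for $\alpha^2$ is $J_0$ if $\sigma^2$ is known and $J=\min_\nu J_\nu$ otherwise.

A sampler has *memory* $m$ if it can be computed by a recursion

$$\begin{bmatrix}\boldsymbol z_t\\ \boldsymbol y_t\end{bmatrix}=\boldsymbol T_t\begin{bmatrix}\boldsymbol z_{t-1}\\ x_t\end{bmatrix},\qquad \boldsymbol z_t\in\mathbb C^m,\quad \boldsymbol z_0=\boldsymbol 0,\tag{3}$$

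where $\boldsymbol y$ stacks the possibly empty vectors $\boldsymbol y_1,\dots,\boldsymbol y_L$. The matrices $\boldsymbol T_t$ may depend arbitrarily on $t$ and $L$, but not on the data. Their storage is not counted.

We fix $\kappa\in(0,1)$ and consider sequences of samplers of *rate* $\kappa$, meaning $K\le\kappa L+o(L)$. All $o(\cdot)$ terms in the proofs refer to $L\to\infty$ with everything else fixed. Positive constants $c,C$ may depend on the model and on $\kappa$, but not on $L$, the memory, the block length or the sampler.

For a real $\nu$, put $a=(S_s-\nu S_w)/S_x$ and $b=S_w/S_x$.

**Definition 1.** *The number $\nu$ is* regular *if, for some $\tau>0$, the set $E=\{\omega:|a(\omega)|>\tau\}$ has length $2\pi\kappa$, and $a'(\omega)\ne0$ wherever $|a(\omega)|=\tau$.*

In that case $E$ consists of finitely many arcs $E_1,\dots,E_r$ with disjoint closures, called *bands*. If $d(\omega)$ is the distance from $\omega$ to the nearest band edge, then

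$$c\,d\le|a^2-\tau^2|\le C\,d.\tag{4}$$

Our benchmark is $J_\star=\frac1{2\pi}\int_Ea^2\,d\omega$.

Let $\boldsymbol e_\omega=L^{-1/2}(e^{j\omega t})_{t=1}^L$. Sums over $\omega$ run over the $L$ DFT frequencies. Let $\boldsymbol\Pi$ project onto the bins in $E$, and define the *leakage* and the *weighted leakage* by

$$\ell(\omega)=\|(\boldsymbol P-\boldsymbol\Pi)\boldsymbol e_\omega\|^2,\qquad D(\mathcal V)=\frac1L\sum_\omega d(\omega)\ell(\omega).$$

Thus $\ell(\omega)\le1$ is the squared distance from $\boldsymbol e_\omega$ to $\mathcal V$ if $\omega\in E$, and to $\mathcal V^\perp$ otherwise.

Finally, let $\boldsymbol G,\boldsymbol A,\boldsymbol B$ be the circulant matrices with eigenvalues $S_x^{1/2}(\omega),a(\omega),b(\omega)$. Write $\tilde{\boldsymbol P}$ and $\tilde\ell$ for the projector and the leakage of $\boldsymbol G\mathcal V$.

**Lemma 1.** *Let $\nu$ be regular. Then $c\ell\le\tilde\ell\le C\ell$. Up to errors $o(L)$, uniformly in the sampler,*

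$$F_{12}-\nu F_{22}=\operatorname{Tr}(\tilde{\boldsymbol P}\boldsymbol A\tilde{\boldsymbol P}\boldsymbol B),\qquad F_{22}=\operatorname{Tr}\big((\tilde{\boldsymbol P}\boldsymbol B)^2\big),\tag{5}$$

$$LJ_\star-J_\nu=\sum_\omega|a^2-\tau^2|\,\tilde\ell+\tau^2(\kappa L-\dim\mathcal V)+\|(\boldsymbol I-\tilde{\boldsymbol P})\boldsymbol A\tilde{\boldsymbol P}\|_F^2.\tag{6}$$

*Proof:* The matrices $\boldsymbol G^{\pm1}$ are bounded and map each bin to a multiple of itself, and $(\boldsymbol G\mathcal V)^\perp=\boldsymbol G^{-1}\mathcal V^\perp$. This gives the first claim, also with any other set in place of $E$.

A Toeplitz matrix with a continuous spectrum differs from its circulant counterpart by $o(\sqrt L)$ in Frobenius norm. This is clear for trigonometric polynomials and follows in general by uniform approximation. Take $\boldsymbol\Phi$ with orthonormal rows. All factors in (2) then have bounded norms, so passing to circulant covariances changes $F_{kl}$ by $o(L)$.

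In the circulant model, $\boldsymbol\Phi^H\bar{\boldsymbol\Sigma}^{-1}\boldsymbol\Phi=\boldsymbol G^{-1}\tilde{\boldsymbol P}\boldsymbol G^{-1}$. This gives (5) and

$$J_\nu=\operatorname{Tr}\big((\tilde{\boldsymbol P}\boldsymbol A)^2\big)=\operatorname{Tr}(\tilde{\boldsymbol P}\boldsymbol A^2)-\|(\boldsymbol I-\tilde{\boldsymbol P})\boldsymbol A\tilde{\boldsymbol P}\|_F^2.$$

Since $\boldsymbol e_\omega^H(\boldsymbol\Pi-\tilde{\boldsymbol P})\boldsymbol e_\omega$ equals $\tilde\ell(\omega)$ on $E$ and $-\tilde\ell(\omega)$ elsewhere,

$$\operatorname{Tr}\big((\boldsymbol\Pi-\tilde{\boldsymbol P})(\boldsymbol A^2-\tau^2\boldsymbol I)\big)=\sum_\omega|a^2-\tau^2|\,\tilde\ell.$$

Now use $\operatorname{Tr}\boldsymbol\Pi=\kappa L+O(1)$ and $\operatorname{Tr}(\boldsymbol\Pi\boldsymbol A^2)=LJ_\star+o(L)$. ∎

Memory enters through the next lemma. Let $\boldsymbol Q_t$ project onto the first $t$ coordinates, let $\mathcal V^{(t)}$ consist of the vectors of $\mathcal V$ supported there, and put $m_t=\dim\boldsymbol Q_t\mathcal V-\dim\mathcal V^{(t)}$.

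**Lemma 2.** *The matrix $\boldsymbol Q_t\boldsymbol P(\boldsymbol I-\boldsymbol Q_t)$ has rank $m_t$. If the sampler has memory $m$, then $m_t\le m$ for all $t$.*

*Proof:* The matrix $\boldsymbol R=\boldsymbol Q_t\boldsymbol P\boldsymbol Q_t$ has range $\boldsymbol Q_t\mathcal V$, and its eigenspace for the eigenvalue 1 is $\mathcal V^{(t)}$. The matrix in the statement times its adjoint is $\boldsymbol R-\boldsymbol R^2$, which therefore has rank $m_t$.

In (3), the outputs emitted up to time $t$ correspond to vectors of $\mathcal V^{(t)}$. Later outputs depend on $x_1,\dots,x_t$ only through $\boldsymbol z_t$. Hence $\boldsymbol Q_t\mathcal V$ lies in the sum of $\mathcal V^{(t)}$ and a space of dimension at most $m$. ∎

## III. Samplers for Known Noise Power

For known $\sigma^2$ we take $\nu=0$. Then $a=\lambda/(\alpha^2\lambda+\sigma^2)$, where $\lambda=S_s/S_w$. Hence $E$ is the set of length $2\pi\kappa$ on which $\lambda$ is largest, and regularity means that $\lambda'\neq0$ at the threshold level. Neither depends on the SNR. We allow any regular $\nu$ in this section because Sec. IV needs it.

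**Theorem 1.** *Let $\nu$ be regular, with $r$ bands, and let $m,n\ge1$.*

*(a) Every sequence of samplers of rate $\kappa$ and memory $m$ satisfies $J_\nu/L\le J_\star-c\,\varepsilon_m+o(1)$.*

*(b) Some such sequence, depending only on $E$ and $m$, satisfies $J_\nu/L\ge J_\star-C\varepsilon_m-o(1)$.*

*(c) Every sequence of block-diagonal samplers of rate $\kappa$, with at most $n$ columns per block, satisfies $J_\nu/L\le J_\star-c/n+o(1)$.*

By (4) and (6), every sequence of rate $\kappa$ obeys

$$J_\star-J_\nu/L\ge cD(\mathcal V)-o(1).\tag{7}$$

Together with (b), this shows that $J_\star$ is the optimum for unlimited memory.

### A. Lower Bounds

We first show that the ideal projector couples the past to the future in many directions. For functions $f,g$ on the unit circle, let

$$\Gamma(f,g)=\frac1{2\pi}\int_Ef(e^{j\omega})\,g(e^{j\omega})\,e^{j\omega}\,d\omega,$$

and let $\|\cdot\|_\infty$ denote the maximum modulus on the circle.

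**Lemma 3.** *Let $N$ be sufficiently large and $R=\pi\sqrt N$. There are polynomials $f_k,g_k$, $1\le k\le rN$, such that the matrix $[\Gamma(f_k,g_l)]$ is within $1/4$ of the identity in spectral norm and*

$$\sum_k\|f_k\|_\infty^2\le Ce^R,\qquad\sum_k\|g_k\|_\infty^2\le Ce^R.\tag{8}$$

*Proof: Step 1 (separating the bands).* Regard the bands as arcs of the unit circle. Let $\psi_i$ be an automorphism of the unit disk that maps the upper half circle onto $E_i$. The preimages under $\psi_i$ of the other bands stay away from $\pm1$. Put

$$\chi(\zeta)=\exp\big(-\Lambda R(1-\zeta^2)\big).$$

Then $|\chi(e^{j\vartheta})|=e^{-2\Lambda R\sin^2\vartheta}\le1$. Choose $\Lambda>0$, depending only on $E$, so that $|\chi|\le e^{-2R}$ on all those preimages. Define

$$\langle h,\tilde h\rangle=\int_{-1}^1\overline{h(x)}\,\tilde h(x)\,\chi(x)^2\,dx.$$

*Step 2 (Blaschke products are not too small).* Let $h$ be a Blaschke product of degree at most $k$. Substitute $x=\tanh(u/2)$ and $v=e^u$. Each factor of $h$ has modulus $|v-p|/|v+\bar p|$ for some $p$ with $\operatorname{Re}p>0$, and this is at least $\big|v-|p|\big|/(v+|p|)$. Since

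$$\int_0^\infty\ln\left|\frac{v-1}{v+1}\right|\frac{dv}v=-\frac{\pi^2}2,$$

we get $\int_{\mathbb R}\ln|h|^2\,du\ge-\pi^2k$. Also $\int_{\mathbb R}\ln\chi^2\,du=-8\Lambda R$, both integrands are nonpositive, and $dx/du\ge e^{-|u|}/2$. Jensen's inequality on $|u|\le R$ gives

$$\langle h,h\rangle\ge R\exp\left(-\frac{\pi^2k+8\Lambda R+R^2}{2R}\right)=cRe^{-R}e^{\pi^2(N-k)/(2R)}.\tag{9}$$

*Step 3 (orthogonality).* We claim that some Blaschke product of degree at most $k$ is orthogonal to any $k$ given bounded functions.

For a nonzero polynomial $p$ of degree at most $k$, let $p^\circ$ be its minimum-phase version. This is the unique polynomial with $|p^\circ|=|p|$ on the circle, no zeros in the open disk, and $p^\circ(0)>0$. Then $p/p^\circ$ is a Blaschke product of degree at most $k$, and it is odd in $p$. The map $p\mapsto p^\circ$ is continuous, because it preserves the coefficient norm and, by Hurwitz's theorem, its defining properties pass to nonzero limits.

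By bounded convergence, the $k$ inner products with $p/p^\circ$ form a continuous odd map from the unit sphere of $\mathbb C^{k+1}$ to $\mathbb C^k$. The Borsuk–Ulam theorem gives a zero of this map, which proves the claim.

Apply the claim successively for $k=0,\dots,N-1$ and normalize. This yields orthonormal functions $h_0,\dots,h_{N-1}$, and (9) gives

$$\sum_k\|h_k\|_\infty^2\le\frac{Ce^R}R\sum_{l\ge1}e^{-\pi^2l/(2R)}\le Ce^R.\tag{10}$$

*Step 4 (assembly).* Write $h^*(\zeta)=\overline{h(\bar\zeta)}$ and define $rN$ pairs of functions by

$$f_{i,k}\circ\psi_i=-2\pi j\,\chi h_k^*/\psi_i',\qquad g_{i,k}\circ\psi_i=\chi h_k.$$

They satisfy (8) by (10). Cauchy's theorem moves the integral over the upper half circle to $[-1,1]$. Hence $E_i$ contributes exactly $\langle h_k,h_l\rangle$ to $\Gamma(f_{i,k},g_{i,l})$, and these contributions form the identity matrix.

Every other contribution to $\Gamma(f_{i,k},g_{i',l})$ contains a factor $|\chi|\le e^{-2R}$, so it is at most $Ce^{-2R}\|h_k\|_\infty\|h_l\|_\infty$. By (10), these terms have total Frobenius norm at most $Ce^{-R}$. All the functions are analytic near the closed disk, so sufficiently long Taylor polynomials satisfy the lemma. ∎

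The next bound requires only that the memory be small on average.

**Lemma 4.** *If $\frac1L\sum_tm_t\le m+o(1)$, then $D(\mathcal V)\ge c\,\varepsilon_m-o(1)$.*

*Proof:* It suffices to treat large $m$. Apply Lemma 3 with $N=\lceil m/r\rceil+\lceil\sqrt m\,\rceil$, so that

$$rN-m\ge\sqrt m,\qquad R\le\pi\sqrt{m/r}+C.\tag{11}$$

Define $L\times rN$ matrices $\boldsymbol U_t$ and $\boldsymbol V_t$, with positions taken modulo $L$. Column $k$ of $\boldsymbol U_t$ holds the conjugated coefficients of $f_k$ at positions $t+1,t+2,\dots$. Column $k$ of $\boldsymbol V_t$ holds the coefficients of $g_k$ at positions $t,t-1,\dots$. Then

$$[\boldsymbol U_t^H\boldsymbol\Pi\boldsymbol V_t]_{kl}=\frac1L\sum_{\omega\in E}f_k(e^{j\omega})g_l(e^{j\omega})e^{j\omega}\longrightarrow\Gamma(f_k,g_l).$$

For large $L$, all singular values of this matrix are therefore at least $1/2$.

For all but $o(L)$ values of $t$ no position wraps around, and Lemma 2 gives $\operatorname{rank}(\boldsymbol U_t^H\boldsymbol P\boldsymbol V_t)\le m_t$. Put $\boldsymbol X=\boldsymbol P-\boldsymbol\Pi$. For these $t$, the matrix $\boldsymbol U_t^H\boldsymbol X\boldsymbol V_t$ has at least $rN-m_t$ singular values of size at least $1/2$.

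Let $\boldsymbol W$ be the circulant matrix with eigenvalues $d(\omega)+\delta$, where $\delta=e^{-3R}$. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$\tfrac12(rN-m_t)_+\le\|\boldsymbol U_t^H\boldsymbol X\boldsymbol V_t\|_*\le\|\boldsymbol W^{-1/2}\boldsymbol U_t\|_F\,\|\boldsymbol W^{1/2}\boldsymbol X\boldsymbol V_t\|_F.\tag{12}$$

For large $L$, the first factor satisfies

$$\|\boldsymbol W^{-1/2}\boldsymbol U_t\|_F^2=\frac1L\sum_\omega\frac{\sum_k|f_k(e^{j\omega})|^2}{d(\omega)+\delta}\le CRe^R.\tag{13}$$

The matrix $\sum_t\boldsymbol V_t\boldsymbol V_t^H$ is circulant with eigenvalues $\sum_k|g_k(e^{j\omega})|^2$. Since $\|\boldsymbol W^{1/2}\boldsymbol X\|_F^2=\sum_\omega(d+\delta)\ell$, the second factor satisfies

$$\frac1L\sum_t\|\boldsymbol W^{1/2}\boldsymbol X\boldsymbol V_t\|_F^2\le\big(D(\mathcal V)+\delta\big)\sum_k\|g_k\|_\infty^2.\tag{14}$$

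Square (12) and average over $t$. Convexity, (8) and (11) give

$$m/4-o(1)\le CRe^{2R}\big(D(\mathcal V)+e^{-3R}\big).$$

The lemma follows from the bound on $R$ in (11). ∎

*Proof of Theorem 1(a) and (c):* Part (a) follows from (7) and Lemmas 2 and 4.

For (c), let $f$ be a nonzero polynomial vanishing at all band edges, so that $|f|^2\le Cd$ on the circle. Polynomials are uniformly dense in the continuous functions on a proper closed subset of the circle. Approximating $\overline{zf(z)}$ on the closure of $E$ gives a polynomial $g$ with $\Gamma(f,g)\ne0$.

Form $\boldsymbol U_t,\boldsymbol V_t$ from this single pair, and let $\delta>0$ be arbitrary. The sum in (13) is now bounded independently of $\delta$. There are at least $L/n-1$ block boundaries, and $m_t=0$ at each. The second inequality in (12), together with (14), gives

$$|\Gamma(f,g)|^2/n\le C\big(D(\mathcal V)+\delta\big)+o(1).$$

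Let $L\to\infty$, then $\delta\to0$, and apply (7). ∎

Part (c) applies to bin selection. Suppose that $K'=\lfloor\kappa n\rfloor$ bins of a length-$n$ DFT are kept in each block. Any $t$ consecutive coordinates of these tones form a Vandermonde matrix of rank $\min(t,K')$. At position $t$ within a block, therefore,

$$m_t=\min(t,K')+\min(n-t,K')-K'.$$

Taking $t=K'$ shows that every realization needs at least $\min(K',n-K')$ registers. Memory $m$ thus forces $n\le Cm$ and a loss of at least $c/m$, even if the estimator processes all blocks jointly.

### B. Attaining Design

We use the following form of Ganelius' lemma [9, Thm. 4.2]. For every large $N$ there are explicit points $\gamma_1,\dots,\gamma_N\in(0,1)$ such that

$$\beta(v)=\prod_{k=1}^N\left|\frac{v-\gamma_k}{v+\gamma_k}\right|\le\frac{Ce^{-\pi\sqrt N}}v,\qquad0<v\le1,\tag{15}$$

with an absolute constant $C$.

Given a large integer $M$, put $q=\lceil3\sqrt M\,\rceil$ and $N=M-q$. Define a window $\varphi$ by its Fourier transform

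$$\hat\varphi(\xi)=e^{-jM\xi/2}\left(\frac{\sin(\xi/2)}{\xi/2}\right)^q\prod_{k=1}^N\big(\gamma_k+\cos(\xi/2)\big).\tag{16}$$

This is a B-spline of order $q$ convolved with $N$ three-tap filters of length one. Hence $\varphi$ is real and continuous, and it vanishes outside $(0,M)$.

Let band $E_i$ have center $\omega_i$ and width $2\pi\kappa_i$. For this band, take the measurements

$$y_{i,k}=\sum_{t=1}^L\varphi(\kappa_it-k)\,e^{-j\omega_it}\,x_t,\qquad k\in\mathbb Z,\tag{17}$$

omitting zero rows. At most $\kappa_iL+M+1$ rows remain. Row $k$ ends before row $k+M$ starts, so $M$ accumulators suffice.

Let $\mathcal V_i$ be the subspace of these measurements. Define $d_i$, $\boldsymbol\Pi_i$ and $D_i$ as in Sec. II, with $E_i$ in place of $E$.

**Lemma 5.** *There is a constant $C$ such that, with $\eta=C\sqrt Me^{-2\pi\sqrt M}$ and $L$ sufficiently large,*

$$D_i(\mathcal V_i)\le\eta,\qquad\dim\mathcal V_i\ge(\kappa_i-\eta)L.$$

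*Proof:* Put $\mu=e^{-\pi\sqrt M}$. Then $3^{-q}\le\mu$ and $e^{-\pi\sqrt N}\le C\mu$.

*Step 1 (approximate tones).* Let $\omega=\omega_i+\kappa_i\xi$ with $|\xi|<\pi$, so that $d_i(\omega)=\kappa_i(\pi-|\xi|)$ and $\hat\varphi(\xi)\ne0$. Poisson's formula reads

$$\sum_ke^{j\xi k}\varphi(u-k)=\sum_l\hat\varphi(\xi+2\pi l)\,e^{j(\xi+2\pi l)u}.$$

Setting $u=\kappa_it$ shows that $\mathcal V_i$ contains

$$\boldsymbol v_\omega=\boldsymbol e_\omega+\sum_{l\ne0}\rho_l\,\boldsymbol e_{\omega+2\pi\kappa_il},\qquad\rho_l=\frac{\hat\varphi(\xi+2\pi l)}{\hat\varphi(\xi)}.$$

By (16), $|\rho_l|=|\xi/(\xi+2\pi l)|^q$ for even $l$. For odd $l$ there is an extra factor $\beta(\cos(\xi/2))\le1$.

Single out the term $l=-1$ if $\xi\ge0$, and $l=1$ otherwise. The moduli of the other coefficients sum to at most $2\sum_{k\ge1}(2k+1)^{-q}\le C\mu$. Using (15) and $\cos(\xi/2)\ge1-|\xi|/\pi$, we obtain

$$\|\boldsymbol v_\omega-\boldsymbol e_\omega-\rho(\omega)\boldsymbol e_{\omega'}\|\le C\mu,\qquad|\rho(\omega)|\le\min\{1,C\mu/d_i(\omega)\}.\tag{18}$$

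Here $\omega'=\omega\mp2\pi\kappa_i$ lies $d_i(\omega)$ beyond the opposite edge of the band. It follows that

$$\frac1L\sum_{\omega\in E_i}d_i|\rho|^2\le C\int_0^\pi\min\left(u,\frac{\mu^2}u\right)du+o(1)\le C\sqrt M\mu^2+o(1).\tag{19}$$

The leakage at $\omega\in E_i$ is at most $\|\boldsymbol v_\omega-\boldsymbol e_\omega\|^2$. So (18) and (19) bound the in-band part of $D_i$ as required.

*Step 2 (these vectors nearly span $\mathcal V_i$).* For every frequency $\zeta$,

$$|\boldsymbol e_\zeta^H\boldsymbol e_{\omega'}|\le\frac\pi{L\operatorname{dist}(\zeta,\omega')}.\tag{20}$$

Let $\boldsymbol Y$ and $\boldsymbol Y_0$ have columns $\boldsymbol v_\omega$ and $\boldsymbol e_\omega$, for the bins $\omega\in E_i$. If $d_i(\omega)\ge\pi(1-\kappa_i)$, then $|\rho|\le C\mu$. Otherwise $\operatorname{dist}(\omega',E_i)=d_i(\omega)$, and (20) gives

$$\|\boldsymbol\Pi_i\boldsymbol e_{\omega'}\|^2\le\min\{1,\pi^2/(Ld_i(\omega)^2)\}.$$

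These last bounds sum to $o(L)$. Hence

$$\|\boldsymbol\Pi_i\boldsymbol Y-\boldsymbol Y_0\|_F^2\le CL\mu^2+o(L).$$

The columns of $\boldsymbol Y_0$ are orthonormal. So at most $CL\mu^2+o(L)$ singular values of $\boldsymbol\Pi_i\boldsymbol Y$, and hence of $\boldsymbol Y$, are below $1/2$. The left singular vectors of $\boldsymbol Y$ for the other singular values span a space $\mathcal V'\subset\mathcal V_i$, whose projector is at most $4\boldsymbol Y\boldsymbol Y^H$.

We have $\dim\mathcal V'\ge\kappa_iL-CL\mu^2-o(L)$, which proves the dimension claim. Since $\dim\mathcal V_i\le\kappa_iL+M+1$, the codimension of $\mathcal V'$ in $\mathcal V_i$ is at most $CL\mu^2+o(L)$.

*Step 3 (out-of-band leakage).* Let $\boldsymbol H=\sum_{\zeta\notin E_i}d_i(\zeta)\boldsymbol e_\zeta\boldsymbol e_\zeta^H$, so that $\|\boldsymbol H\|\le\pi$. The out-of-band part of $LD_i$ is the trace of $\boldsymbol H$ on $\mathcal V_i$. By Step 2 it is at most

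$$4\sum_{\omega\in E_i}\boldsymbol v_\omega^H\boldsymbol H\boldsymbol v_\omega+CL\mu^2+o(L).$$

By (20), uniformly in $\omega$,

$$\boldsymbol e_{\omega'}^H\boldsymbol H\boldsymbol e_{\omega'}\le d_i(\omega')+o(1)\le d_i(\omega)+o(1).$$

Since $\boldsymbol H\boldsymbol e_\omega=\boldsymbol0$, (18) gives $\boldsymbol v_\omega^H\boldsymbol H\boldsymbol v_\omega\le2d_i|\rho|^2+C\mu^2+o(1)$. Now apply (19). ∎

*Proof of Theorem 1(b):* Bounded $m$ is covered by enlarging $C$, because $J_\nu\ge0$. Otherwise use (17) in every band, with $M=\lfloor m/r\rfloor$. The resulting sampler has rate $\kappa$, memory $m$ and subspace $\mathcal V=\sum_i\mathcal V_i$, and $\eta\le C\varepsilon_m$.

Let $\tilde{\boldsymbol P}_i$ project onto $\boldsymbol G\mathcal V_i$ and put $\boldsymbol X_i=\tilde{\boldsymbol P}_i-\boldsymbol\Pi_i$. Lemmas 1 and 5 give

$$\sum_\omega d_i\|\boldsymbol X_i\boldsymbol e_\omega\|^2\le CL\eta.\tag{21}$$

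For $i\ne k$, let $\boldsymbol O$ project onto the bins closer to $E_i$ than to $E_k$. These bins stay a fixed distance away from $E_k$, and the others stay a fixed distance away from $E_i$. By (21),

$$\|\tilde{\boldsymbol P}_i\tilde{\boldsymbol P}_k\|_F\le\|\tilde{\boldsymbol P}_i(\boldsymbol I-\boldsymbol O)\|_F+\|\boldsymbol O\tilde{\boldsymbol P}_k\|_F\le C\sqrt{L\eta}.$$

Let $\boldsymbol U$ concatenate orthonormal bases of the spaces $\boldsymbol G\mathcal V_i$. Then $\|\boldsymbol U^H\boldsymbol U-\boldsymbol I\|_F^2\le CL\eta$. Counting zero eigenvalues gives

$$\dim\mathcal V\ge(\kappa-C\eta)L.\tag{22}$$

The nonzero eigenvalues are those of $\boldsymbol U\boldsymbol U^H=\sum_i\tilde{\boldsymbol P}_i$, whose range is $\boldsymbol G\mathcal V$. Therefore

$$\tilde{\boldsymbol P}=\boldsymbol\Pi+\sum_i\boldsymbol X_i+\boldsymbol Z,\qquad\|\boldsymbol Z\|_F^2\le CL\eta.$$

Since $d\le d_i$, (21) implies

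$$\sum_\omega d\,\tilde\ell\le CL\eta.\tag{23}$$

By (4), (22) and (23), the first two terms of (6) are at most $CL\eta$.

For the third term, $a$ takes the same value $\tau_i\in\{\tau,-\tau\}$ at both edges of $E_i$, so $|a-\tau_i|^2\le Cd_i$. As $\boldsymbol A$ commutes with $\boldsymbol\Pi$,

$$\|(\boldsymbol I-\tilde{\boldsymbol P})\boldsymbol A\tilde{\boldsymbol P}\|_F\le\|\boldsymbol A\tilde{\boldsymbol P}-\tilde{\boldsymbol P}\boldsymbol A\|_F\le2\sum_i\|\boldsymbol X_i(\boldsymbol A-\tau_i\boldsymbol I)\|_F+C\|\boldsymbol Z\|_F\le C\sqrt{L\eta}.\tag{24}$$

Substitution in (6) completes the proof. ∎

The gain comes from letting the rows overlap. Suppose that every row is supported on at most $n$ consecutive samples. Since $m_t$ is at most the number of rows straddling time $t$, we have $\sum_tm_t\le Kn$, and Lemma 4 applies with $m=\lceil\kappa n\rceil$. For one band, (17) with $M=\lfloor\kappa n\rfloor$ meets this length constraint. The least loss for one band and rows of length $n$ therefore has order $\sqrt n\,e^{-2\pi\sqrt{\kappa n}}$, against at least $c/n$ for disjoint blocks.

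Lemmas 4 and 5 involve only the set $E$, so they also apply to the half-filled hopping chain of [5]. There $E=(-\pi/2,\pi/2)$, the number of entangled modes at cut $t$ is $m_t$, and a Slater determinant has excess energy per site $\frac1L\sum_\omega|\cos\omega|\,\ell(\omega)$. On long chains, with at most $m$ such modes per cut, the least excess energy has order $\sqrt m\,e^{-2\pi\sqrt m}$. This concerns energy density and number-conserving states, whereas [5] treats fidelity and general Gaussian states.

## IV. Samplers for Unknown Noise Power

When $\sigma^2$ is a nuisance parameter, the information is $J=\min_\nu J_\nu$. The relevant $\nu$ is the one that attains this minimum for the ideal sampler, which means

$$\int_Ea\,b\,d\omega=0.\tag{25}$$

Since $b>0$, the set $E$ must then contain bands of both signs of $a$, in agreement with the low and high bins selected in [1].

**Theorem 2.** *Let $\nu$ be regular, with $r$ bands, and let it satisfy (25). Then all three parts of Theorem 1 hold with $J$ in place of $J_\nu$.*

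*Proof:* Parts (a) and (c) follow from $J\le J_\nu$. For (b), we may assume that $m$ is large, because $J\ge0$. Use the design of Sec. III-B and the identity

$$J=J_\nu-\frac{(F_{12}-\nu F_{22})^2}{F_{22}}.\tag{26}$$

By (5), (22) and $\min b>0$, we have $F_{22}\ge cL$. Next,

$$\operatorname{Tr}(\tilde{\boldsymbol P}\boldsymbol A\tilde{\boldsymbol P}\boldsymbol B)=\operatorname{Tr}(\boldsymbol\Pi\boldsymbol A\boldsymbol B)+\operatorname{Tr}\big((\tilde{\boldsymbol P}-\boldsymbol\Pi)\boldsymbol A\boldsymbol B\big)-\operatorname{Tr}\big(\tilde{\boldsymbol P}\boldsymbol A(\boldsymbol I-\tilde{\boldsymbol P})\boldsymbol B\big).$$

The first term is $o(L)$ by (25). The second has modulus at most $C\sum_\omega\tilde\ell$. Splitting this sum at $d=\sqrt\eta$ and using (23) bounds it by $CL\sqrt\eta+O(1)$. The third has modulus at most $CL\sqrt\eta$, by (24) and $\|\boldsymbol B\|_F\le C\sqrt L$.

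By (5), the fraction in (26) is thus at most $CL\eta+o(L)$. Theorem 1(b) and $\eta\le C\varepsilon_m$ finish the proof. ∎

Here the bands depend on $\alpha^2/\sigma^2$, so the design is tuned to a nominal SNR. The low-SNR limit corresponds to $\alpha^2=0$, which is allowed.

Inverting (1) shows that, under the hypotheses of either theorem, the least memory that achieves a loss $\varepsilon$ is

$$m(\varepsilon)=\frac r{4\pi^2}\left(\ln\frac1\varepsilon+\ln\ln\frac1\varepsilon+O(1)\right)^2,\qquad\varepsilon\to0.\tag{27}$$

The same formula holds if $\varepsilon$ is the relative excess of the CRB over its optimum $1/(LJ_\star)$.

## V. Example

The example in [1] has white noise, a first-order autoregressive signal with coefficient $1/2$, and $\kappa=3/16$. Hence $\lambda(\omega)=3/(5-4\cos\omega)$. The next lemma verifies our hypotheses for all spectra of this shape.

**Lemma 6.** *Suppose that $\lambda'$ vanishes at exactly two points of the circle. Then, for every rate and SNR, $\nu=0$ is regular with $r=1$, and some regular $\nu$ satisfies (25) with $r=2$.*

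*Proof:* For $\nu\ge0$, the function $a=(\lambda-\nu)/(\alpha^2\lambda+\sigma^2)$ has positive derivative with respect to $\lambda$. Its level sets are therefore finite, and $a'$ vanishes only at its maximum and minimum. This proves the claim for $\nu=0$.

For $\nu\in[\min\lambda,\max\lambda]$, the length of $\{|a|>\tau\}$ decreases strictly and continuously from $2\pi$ to $0$ as $\tau$ runs from $0$ to $\max|a|$. So exactly one $\tau(\nu)>0$ gives the length $2\pi\kappa$. By uniqueness and dominated convergence, $\tau(\nu)$ and the integral in (25) are continuous in $\nu$.

That integral is positive at $\nu=\min\lambda$ and negative at $\nu=\max\lambda$, so it has a zero. At the zero, both $\{a>\tau\}$ and $\{a<-\tau\}$ are nonempty. Each is a single arc whose edges are not critical points. ∎

For these spectra, the results are as follows. Each loss is measured from the unconstrained optimum of the corresponding problem.

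| Sampler | Loss with $m$ registers | Registers for loss $\varepsilon\to0$ |
|---|---|---|
| Blockwise DFT bins | at least $c/m$ | at least $c/\varepsilon$ |
| Best linear, known noise power | $\Theta(\sqrt m\,e^{-2\pi\sqrt m})$ | $\sim\ln^2(1/\varepsilon)/(4\pi^2)$ |
| Best linear, unknown noise power | $\Theta(\sqrt m\,e^{-\pi\sqrt{2m}})$ | $\sim\ln^2(1/\varepsilon)/(2\pi^2)$ |

For such spectra, not knowing the noise power asymptotically doubles the required memory.

## VI. Conclusions

For long records, continuously differentiable spectra and $r$ optimal bands with simple edges, the best linear non-adaptive sampler with $m$ registers loses $\Theta(\sqrt m\,e^{-2\pi\sqrt{m/r}})$ in Fisher information per sample. The exponent depends on the number of bands but not on their widths, and an equal split of the registers among the bands is order-optimal. Overlapping windows reduce the memory of blockwise bin selection from at least $c/\varepsilon$ to the value in (27). We have not determined the constant factor in the loss, and the analysis assumes exact arithmetic.
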